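# Tight Congestion Bounds For Timing Driven Layer Assignment With Ordered Layers And Short Stages

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Timing driven layer assignment has approximation schemes when a net is treated alone. On a chip, nets compete for thick-metal tracks and are linked by timing paths. This paper studies the whole-circuit problem with routing capacities under two assumptions: the layers of each buffer stage can be ranked by speed, and each routing resource is available to at most one stage of a net.

Suppose that a net has at most $p$ sinks, a timing path visits at most $H$ nets, a stage occupies at most $\Delta$ resources, and every resource holds at least $u$ wires. If some assignment respects all deadlines and capacities, a randomized polynomial time algorithm finds one that meets every deadline, costs $O(H)$ times the optimum, and exceeds the capacities by a factor of
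$$O\Big(H+\sqrt{H\log p/u}+(\log\Delta)/u\Big).$$
This bound does not depend on chip size, net length or the number of layers. For bounded $\Delta$, it matches the worst-case gap between fractional and integral assignments for all $H,p,u$. In addition, a factor below a constant times $\sqrt{\log p/u}$ is NP-hard to achieve, already for $H=2$ and $\Delta=1$, when a sink may feed many nets.

**Categories and Subject Descriptors:** B.7.2 [Integrated Circuits]: Design Aids; F.2.2 [Analysis of Algorithms]: Routing and Layout

**General Terms:** Algorithms, Theory

**Keywords:** Layer Assignment, Congestion, Randomized Rounding, Integrality Gap, Hardness of Approximation

## 1. INTRODUCTION

Moving a long wire to thick metal lowers its resistance sharply, changes its capacitance little, and leaves the placement untouched. Layer assignment is therefore a valuable tool late in timing closure. Thick-metal tracks, however, are scarce.

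Hu, Li and Alpert [1] express this scarcity as a wire cost. They give a fully polynomial time approximation scheme (FPTAS) for meeting the deadlines of one buffered tree at minimum cost. The cost stands in for a harder constraint. As they explain, a router that receives too many promoted wires returns some of them to thin metal, and timing then fails. Minimizing the cost of each net does not prevent this, since many nets may choose the same tracks. The underlying question is how much capacity an efficient algorithm needs in order to close timing on all nets together.

Practical tools such as CATALYST [2] and TILA [3] treat timing and capacity jointly, without worst-case guarantees. The closest guarantees come from general methods. Resource sharing [4, 5] computes fractional solutions, and for nets with separate deadlines the FPTAS can serve as its pricing step. Randomized rounding [6], as sharpened by Harris and Srinivasan [7], then exceeds unit capacities by a factor of $O(\log L/\log\log L)$, where $L$ is the number of resources that one net occupies. This factor grows with wire length even for two-pin nets. The method also does not preserve deadlines on paths through several nets. For whole circuits without capacities, Daboul, Held and Vygen [8] approximate the related time-cost tradeoff problem within half the length of the longest chain of jobs. Every buffer stage would count as a job there.

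This paper shows that the physical property which separates layer assignment from wire sizing, namely that a better layer is faster for every terminal, allows much better rounding. Under the two assumptions stated in the abstract, the contributions are as follows.

- An algorithm meets all deadlines of a circuit with cost ratio $O(H)$ and congestion $O(H+\sqrt{H\log p/u}+(\log\Delta)/u)$ (Theorem 1). Buffers do not count toward $H$. For separate nets with bounded $\Delta$, the factor $\log L/\log\log L$ becomes $\sqrt{\log p}$, which is a constant for nets of bounded fanout.
- Rounding a mixture of timing-feasible assignments can require congestion $\Omega(H+\sqrt{H\log p/u})$, even for $\Delta=1$ (Theorem 2).
- For $H=2$ and $\Delta=1$, congestion below a constant times $\sqrt{\log p/u}$ is NP-hard to achieve when a sink may feed many nets. For separate nets of unbounded fanout, every constant congestion is NP-hard to achieve (Theorem 3).
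- If either assumption is dropped, the rounding gap for $H=u=\Delta=1$ rises to $\Omega(\log p/\log\log p)$ (Section 7.4).

The results are asymptotic. The constants are large, and no experiments are reported. For separate nets with $u$ much larger than $\log L$, the rounding of [7] has congestion close to one and remains preferable. The lower bounds use the model of Section 2, which does not require an embedding in a grid.

Several known ideas are used: knapsack cover inequalities with rounding as a separation step [9], their reduction to counting constraints [10], repeated sparsification by the local lemma [11, 12], grouping by size [13], and sampling followed by repair [14]. The lower bound gadget resembles a cup game [15]. A square-root improvement over randomized rounding is also known for a different problem, machine minimization [16]. The new parts are the multi-level rounding of Section 5 and the constructions of Section 7.

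## 2. PRELIMINARIES

A *stage* is what [1] calls a subtree under layer assignment: the wiring from a driver or buffer to the next buffers and sinks. A *net* is viewed as a rooted tree whose inner nodes are stages and whose leaves are sinks. "Ancestor" always means a proper ancestor in the same net. There are $n$ stages and $m$ layers in total.

An *assignment* gives each stage $v$ one of its allowed layers. Layer $l$ has an integer cost $w(v,l)\ge0$ and a delay $d(v,z,l)\geq0$ to each child $z$. For a deeper descendant $z$, the same symbol denotes the delay to the child leading toward $z$. These tables may come from the Elmore model, as in [1].

Logic cells are represented by arcs of fixed nonnegative delay from sinks to roots of other nets. A sink may have any number of such arcs, and the resulting graph is acyclic. A *timing path* runs from the root of some net to some sink $s$. An assignment *meets timing* if each such path has delay at most the required arrival time $RAT(s)$. Separate nets are the case without arcs.

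A *resource* $r$, such as the tracks of one layer across one boundary of the routing grid, has capacity $U_r>0$. Stage $v$ on layer $l$ uses an amount $a(v,l,r)\ge0$ of it. The *load* of $r$ is its total usage, and the *congestion* is the largest ratio of load to capacity. All data are rational.

Four integer parameters are used. Each net has at most $p$ sinks, where $p\ge2$. Each timing path visits at most $H$ nets. Each pair $(v,l)$ uses at most $\Delta\geq1$ resources. Finally, $a(v,l,r)\le U_r/u$ always holds, where $u\ge1$. The two assumptions are the following.

**(A1) Ordered layers.** The layers of each stage can be ranked so that an earlier layer is at least as fast as a later one to every child.

**(A2) Single crossing.** For each resource and each net, at most one stage of the net can use the resource.

Assumption (A1) is automatic for a stage with one child. Under the Elmore model it holds for all stages when the layers have equal capacitance per unit length. Assumption (A2) holds when a route crosses each grid boundary at most once.

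**Capacitated Timing Driven Layer Assignment:** An assignment is *legal* if it meets timing and has congestion at most 1. Given an instance that has a legal assignment, compute an assignment that meets timing, has small congestion, and has small cost relative to the least cost $W^*$ of a legal one.

Two probabilistic tools are needed. First, a sum of independent indicators with mean at most $\nu$ reaches $T\geq\nu$ with probability at most $(e\nu/T)^T$. The second is a form of the algorithmic local lemma, from Moser and Tardos [17] and Haeupler, Saha and Srinivasan [18, Theorem 2.2].

**Local Lemma.** *Let each bad event $A$ be determined by a specified set of $k_A$ independent variables. Let $0<\rho\le1$ and $z_A=\Pr[A]e^{\rho k_A}$. Suppose that for every variable, the values $z_A$ of the events involving it sum to at most $\rho/2$. Then resampling avoids all bad events, in an expected number of steps at most the number of variables. An event determined by $k$ variables holds in the output with at most $e^{\rho k}$ times its original probability.*

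This follows from the usual form because $1-z\ge e^{-2z}$ for $0\le z\le1/2$. Hence the product of $1-z_A$ over the events involving any of $k$ given variables is at least $e^{-\rho k}$.

## 3. THE ALGORITHMIC FLOW

The algorithm repeatedly rounds a fractional point. Each attempt either closes timing or reveals a valid inequality that the point violates. This section reduces the timing constraints to a counting condition on each net. Sections 4 and 5 satisfy that condition with low congestion, and Section 6 assembles the algorithm.

Fix a budget $W$ and delete all pairs $(v,l)$ of cost above $W$. Consider $x\ge0$ satisfying
$$\sum_l x(v,l)=1\ \ \forall v,\qquad \sum_{v,l}a(v,l,r)x(v,l)\le U_r\ \ \forall r,\qquad \sum_{v,l}w(v,l)x(v,l)\le W.\tag{1}$$

Choose any *base layer* $\bar l_v$ for each stage, and define the *gain*
$$g(v,z,l)=\max\{0,\ d(v,z,\bar l_v)-d(v,z,l)\}.$$
For a timing path $P$, write $g(v,P,l)$ for the gain toward the next node of $P$. Suppose that $P$ misses its deadline by $\delta>0$ on the base layers. An assignment that meets timing must gain at least $\delta$ along $P$, so its indicator vector satisfies
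$$\sum_{v\in P}\sum_l x(v,l)\min\{g(v,P,l),\delta\}\ \ge\ \delta.\tag{2}$$

Now let $x$ satisfy (1), and put $\beta=6(H+1)$. Take $\bar l_v$ to be the first layer, in the ranking of (A1), at which the cumulative value of $x(v,\cdot)$ reaches $1/\beta$. Set $y(v,l)=\beta x(v,l)$ for layers before $\bar l_v$. Give $\bar l_v$ the remainder needed for $\sum_l y(v,l)=1$, and give later layers zero. Then $y\le\beta x$, with equality on every pair that has a positive gain.

For a sink $s$ and $\tau>0$, let $M_s(\tau)$ be the total $y$-value of the pairs $(v,l)$ such that $v$ is an ancestor of $s$ and $g(v,s,l)\ge\tau$. Let $N_s(\tau)$ be the number of these pairs that a given assignment uses. The counting condition is
$$N_s(\tau)+1\ \ge\ M_s(\tau)/6\qquad\text{for all sinks } s \text{ and all }\tau>0.\tag{3}$$

Suppose that an assignment in the support of $y$ satisfies (3) but is late on a path $P$. None of its layers is slower than the base layer. Thus $P$ has $\delta>0$, and the total gain of the assignment on $P$ is below $\delta$. Let $N$ and $M$ be the sums of $N_s$ and $M_s$ over the at most $H$ sinks on $P$, and let $\Sigma$ be the left side of (2). Then
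$$\delta>\int_0^\delta N(\tau)\,d\tau\ \ge\ \frac16\int_0^\delta M(\tau)\,d\tau-H\delta\ =\ (H+1)\Sigma-H\delta .$$
Hence $\Sigma<\delta$, which proves the first lemma.

**Lemma 1:** *If an assignment in the support of $y$ satisfies (3) and is late on $P$, then $x$ violates inequality (2) for $P$.*

## 4. LENGTH INDEPENDENT SPARSIFICATION

### 4.1 Motivation

The point $y$ may spread tiny values over a very long net, and a direct use of the local lemma would then depend on the length. We first replace $y$ by a point whose values are multiples of $1/D$ for a small $D$.

The quantities to preserve are the values of prefixes of the following lists of pairs $(v,l)$:

- for each sink, the pairs of its ancestors, by nonincreasing gain toward the sink;
- for each resource, the pairs that use it, by nonincreasing usage;
- all pairs, by nonincreasing cost.

A pair occurs in at most $q=p+\Delta+1$ lists.

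### 4.2 Details

Suppose that all values are multiples of $1/E$, where $E$ is even. Call a pair *odd* if its value is an odd multiple. Each stage has an even number of odd pairs. Match them arbitrarily within the stage. For each matched couple, toss a fair coin to decide which member passes $1/E$ to the other. All values become multiples of $2/E$, the stage sums remain 1, and the support does not grow.

In each list, cut the odd pairs into consecutive groups of $E$, the last possibly smaller. The change on an initial piece of a group is $1/E$ times a sum of at most $E$ independent signs. Declare it bad if this change exceeds
$$\eta(E)=\sqrt{2\ln(22qE^2)/E}$$
in absolute value. By Hoeffding's inequality, this has probability at most $1/(11qE^2)$. Each event involves at most $E$ coins, and each coin occurs in at most $2qE$ events. Since $2e/11<1/2$, the Local Lemma with $\rho=1/E$ avoids all these events.

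A prefix $S$ of current value $y(S)$ contains at most $E\,y(S)$ odd pairs. They form at most $y(S)+1$ initial pieces of groups. Therefore $y(S)+1$ changes by a factor between $1-\eta(E)$ and $1+\eta(E)$.

Let $D$ be the least power of two with $\sum_{j\ge1}\eta(2^jD)\le1/4$, so that $D=O(\log q)$. Start with the least power of two $E\ge\max\{D,4nm\}$. Round each value up or down to a multiple of $1/E$, keeping the stage sums. This changes each prefix by at most $1/4$. Then halve $E$ as above until it equals $D$. The relative errors sum to at most $1/2$, so the resulting point $y'$ satisfies
$$\tfrac12\,(y(S)+1)\ \le\ y'(S)+1\ \le\ 2\,(y(S)+1)\tag{4}$$
for every prefix $S$ of every list.

If a list is sorted by a weight $\phi$ with values in $[0,\phi_0]$, integrating (4) over the prefixes $\{\phi\ge t\}$ gives $\sum\phi y'\le2\sum\phi y+\phi_0$. Apply this to usage and to cost, and recall that $y\le\beta x$. The outcome is as follows.

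**Lemma 2:** *In expected polynomial time one can compute a point $y'$ supported within the support of $y$, with stage sums 1 and values that are multiples of $1/D$, where $D=O(\log(p+\Delta))$. It satisfies (4), has cost at most $(2\beta+1)W$, and puts load at most $(2\beta+1)U_r$ on each resource $r$.*

## 5. THE MULTI-LEVEL ROUNDING

### 5.1 Motivation

Consider $H=u=\Delta=1$, and let each stage sample its fast layers at $c$ times their fractional rate. This takes congestion about $c$, and a given stretch of a net receives too few fast layers with probability $e^{-\Omega(c)}$. Protecting all $p$ sinks in this way would need $c\approx\log p$.

Instead, let a stage move to a faster layer when it sees that its ancestors were unlucky. By (A1), this repair harms no sink. By (A2), the repairs in one resource belong to different nets and are independent. The chance that $c$ of them coincide is therefore $e^{-\Omega(c^2)}$, which suggests $c\approx\sqrt{\log p}$. The algorithm below uses a geometric sequence of sampling rates, which also keeps the cost low.

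### 5.2 The Algorithm

#### 5.2.1 Tickets And Candidates

Give stage $v$ exactly $Dy'(v,l)$ *tickets* for layer $l$, and rank its $D$ tickets from the fastest to the slowest. The *mass* of a set $S$ of tickets is $\|S\|=|S|/D$.

For a stage or sink $z$, let $\Lambda_z$ list the tickets of its ancestors by nonincreasing gain toward $z$. Ties are broken by a fixed order of the stages and then by rank. These lists have two properties.

- By (A1), a prefix of $\Lambda_z$ that contains a ticket also contains all better ranked tickets of the same stage.
- If $v$ is an ancestor of $z$, then $\Lambda_v$ is the restriction of $\Lambda_z$ to the ancestors of $v$.

Draw independent variables $X_v$, uniform on $\{1,\dots,D\}$. For $i\ge1$, the *level $i$ candidate* of $v$ is its ticket of rank $\lceil X_v/4^i\rceil$. A higher level never gives a worse rank. A given ticket is the level $i$ candidate with probability at most $4^i/D$.

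Fix a prefix $S$ of $\Lambda_z$ and a level $i$. For an ancestor $v$, let $f_v$ be the mass of its tickets in $S$, and let $Z_v$ indicate that its level $i$ candidate is in $S$. Then $\Pr[Z_v=1]=\min\{1,4^if_v\}$. Define the *shortfall* $F_i(z,S)$ as the maximum, over $j\ge0$, of the sum of $f_v-Z_v$ over the $j$ nearest ancestors of $z$.

Put $\theta=4^i/2$. If $4^if_v\ge1$, then $f_v-Z_v\le0$ always. Otherwise,
$$\mathbf E\,e^{\theta(f_v-Z_v)}=e^{\theta f_v}\big(1-4^if_v(1-e^{-\theta})\big)\le1,$$
since $1-e^{-\theta}\ge1/2$. The maximal inequality for nonnegative supermartingales now gives
$$\Pr[F_i(z,S)\ge t]\le e^{-4^it/2}.\tag{5}$$

#### 5.2.2 Choosing A Level

Let $I$ and $K$ be positive integers, to be fixed in Section 5.2.3, and put $c=4^I$. Set $\mu_I=1/8$ and $\mu_i=2^{-i}/8$ for $i\ne I$. Then $\sum_i\mu_i\le1/4$.

A stage $v$ is *$i$-exposed* if some prefix $S$ of $\Lambda_v$ with $\|S\|\le K$ has
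$$F_i(v,S)>\mu_i(1+\|S\|).$$
No stage is $i$-exposed once $4^i\ge D$. A stage is *active* if it owns one of the first $KD$ tickets of $\Lambda_s$ for some sink $s$. A net thus has at most $pKD$ active stages.

The *level* of an active stage is the least $i$ for which it is not $i$-exposed. Every other stage has level 1. **Each stage chooses the candidate of its level.** The level of $v$ depends only on the variables of the owners of the first $KD$ tickets of $\Lambda_v$. In particular, it is independent of $X_v$.

To bound the probability of exposure, write $\mu=\mu_i$ and let $S_j$ be the shortest prefix of $\Lambda_v$ of mass at least $j\mu/2$. Suppose that $S$ shows $v$ to be $i$-exposed, and take $j=\lfloor2\|S\|/\mu\rfloor$. Shrinking $S$ to $S_j$ removes mass less than $\mu/2$ and increases no indicator. Hence $F_i(v,S_j)>\mu/2+j\mu^2/2$. By (5) and $4^i\mu^2\ge1/64$,
$$\Pr[v\text{ is $i$-exposed}]\le e^{-4^i\mu/4}\sum_{j\ge0}e^{-j/256}\le257\,e^{-4^i\mu/4}.$$
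This is at most $257e^{-2^i/32}$ for every $i$, and at most $257e^{-c/32}$ for $i=I$.

A stage of level $i$ is exposed at every lower level. So it has level $i$ with probability at most $257e^{-2^i/64}$. For $i>I$, the geometric mean of this bound and $257e^{-c/32}$ gives the further bound $257e^{-c/64}e^{-2^i/128}$. Multiply by $4^i/D$ and sum over $i$. With the absolute constant $C_1=257\sum_{i\ge1}4^ie^{-2^i/128}$, we obtain the next lemma.

**Lemma 3:** *A given ticket is chosen with probability at most $C_1/D$. It is chosen at a level above $I$ with probability at most $C_1e^{-c/64}/D$.*

#### 5.2.3 Avoiding Bad Events

Put $b=\beta u$. For each resource, sort the tickets that use it by nonincreasing usage and cut them into *bins* of $bD$ tickets, the last possibly smaller. A ticket lies in at most $\Delta$ bins.

Let $c=4^I$ be the least power of four with $c\ge\max\{128\ln C_1,\sqrt{\log p/b}\}$. For large absolute constants $C_2$ and $C_3\ge15$, set
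$$K=\lceil C_2\ln(p\Delta b)\rceil,\qquad T=\lceil C_3(cb+\ln\Delta)\rceil,\qquad V=bD(KD+1).$$
There are three types of bad events.

1. *For a bin, more than $T$ stages have a candidate of level at most $I$ in it.* The count is a sum of independent indicators with mean at most $b\sum_{i\le I}4^i\le2cb$. The probability is at most $(2ecb/T)^T\le e^{-T}$. The event involves at most $bD\le V$ variables, and a variable occurs in at most $D\Delta$ such events.

2. *For a bin, more than $T$ stages choose a ticket in it at a level above $I$.* By (A2), the stages with tickets in the bin belong to different nets, so their choices are independent. By Lemma 3, the mean is at most $be^{-c/128}$. The probability is therefore at most $e^{-cT/128}$. Only active stages matter, so the event involves at most $V$ variables. The variable $X_v$ occurs only if the bin holds a ticket of an active stage in the net of $v$. There are at most $pKD^2\Delta$ such bins.

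3. *For a sink $s$ and an integer $j\ge K$, the list $\Lambda_s$ has a prefix $S$ of mass exactly $j$ with $F_1(s,S)\ge j/2$.* By (5), the probability is at most $e^{-j}$. The event involves at most $jD\le jV/2$ variables. For each $j$, a variable occurs in at most $p$ such events.

The Local Lemma applies with $\rho=1/V$ provided that
$$eD\Delta\,e^{-T}+epKD^2\Delta\,e^{-cT/128}+3p\,e^{-K/2}\ \le\ \frac1{2V}.\tag{6}$$
Since $D=O(\ln(p\Delta b))$, the third term is at most $1/(6V)$ when $C_2$ is large. Fix such a $C_2$. We have $cb\ge\max\{b,\sqrt{\log p}\}$ and $c^2b\ge\max\{b,\log p\}$. Consequently,
$$\ln(D\Delta V)=O(cb+\ln\Delta),\qquad \ln(pKD^2\Delta V)=O(c^2b+\ln\Delta).$$
So the first two terms are also at most $1/(6V)$ each when $C_3$ is large, and (6) holds.

There are polynomially many bad events, and each can be tested in polynomial time. The algorithm resamples until none holds.

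#### 5.2.4 The Counting Condition

Fix a sink $s$ and a prefix $S$ of $\Lambda_s$. Let $M=\|S\|$, and let $N$ be the number of chosen tickets in $S$. We claim that
$$N+1\ge(M+1)/3.\tag{7}$$

If $M>K$, then the absence of type 3 events puts at least $\lfloor M\rfloor/2$ level 1 candidates in $S$. The chosen tickets of their stages rank no worse and are also in $S$. This gives (7).

If $M\le K$, all owners of tickets in $S$ are active. Split them into consecutive blocks, starting from the root, as follows. Let $i$ be the least level among the remaining owners, and let $v$ be the remaining owner of level $i$ nearest to $s$. The next block consists of the remaining owners down to and including $v$. The value of $i$ strictly increases from one block to the next.

Every stage in this block has level at least $i$. It therefore chooses a ticket in $S$ whenever its level $i$ candidate is in $S$. The part of $S$ owned by ancestors of $v$ is a prefix of $\Lambda_v$ of mass at most $M$. Since $v$ is not $i$-exposed, the terms $f-Z$ of the block's other stages, taken at level $i$, sum to at most $\mu_i(1+M)$. The term of $v$ itself is at most $4^{-i}$, because $Z_v=1$ when $f_v\ge4^{-i}$. Summing over the blocks gives
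$$N\ \ge\ M-\tfrac14(1+M)-\tfrac13,$$
which again implies (7).

The tickets with gain at least $\tau$ toward $s$ form a prefix of $\Lambda_s$. By (4), its mass $M$ satisfies $M+1\ge(M_s(\tau)+1)/2$. Together with (7), this proves (3).

#### 5.2.5 Congestion And Cost

Each bin holds at most $2T$ chosen tickets. A ticket in the first bin of resource $r$ uses at most $U_r/u$. A ticket in a later bin uses at most the average usage of the preceding bin. By Lemma 2, these averages sum to at most $(2\beta+1)U_r/b\le3U_r/u$. The congestion is thus at most $8T/u$, where $T=O(b+\sqrt{b\log p}+\log\Delta)$ and $b=6(H+1)u$.

Whether a ticket is chosen depends on at most $V$ variables. After resampling, its probability is therefore at most $eC_1/D$, and the expected cost is at most $eC_1(2\beta+1)W$. Repeat the rounding until the cost is at most twice this bound. This takes at most two attempts in expectation. The results of this section are collected below.

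**Lemma 4:** *Given $x$ satisfying (1), one can compute in expected polynomial time an assignment in the support of $y$ that satisfies (3), costs $O(HW)$, and has congestion $O(H+\sqrt{H\log p/u}+(\log\Delta)/u)$.*

## 6. ORACLE CONSTRUCTION

Let $\mathcal P_W$ be the polytope defined by $x\ge0$, by (1), and by (2) for all choices of base layers and all paths with $\delta>0$. Its inequalities have polynomial encoding length, and it is nonempty when $W\ge W^*$.

On a query $x$, the oracle first tests nonnegativity and (1), and returns a violated constraint if there is one. Otherwise it applies Lemma 4 and checks timing by a longest path computation. There are two cases.

- The assignment meets timing. The whole algorithm stops and outputs it.
- Some path is late. By Lemma 1, the oracle can return a violated inequality (2).

The ellipsoid method finds a point of a rational polytope, or reports that the polytope is empty, with polynomially many separation queries [19]. Run it with this oracle, and also query any point that it outputs. A point of $\mathcal P_W$ violates none of the inequalities. So if $\mathcal P_W$ is nonempty, some query ends in the first case.

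Try $W=0,1,2,4,\dots$ in turn. The algorithm stops at some $W\le2W^*$.

Call a distribution on assignments that meet timing a *fractional solution* if its expected loads respect the capacities. Its marginals lie in $\mathcal P_W$ once $W$ reaches the largest cost of any assignment, so the algorithm succeeds in that case as well. This completes the proof of the main theorem.

**Theorem 1:** *Assume (A1) and (A2), and suppose that a legal assignment exists. A randomized algorithm with expected polynomial running time returns an assignment that meets timing, has cost $O(H)\cdot W^*$, and has congestion*
$$O\left(H+\sqrt{\frac{H\log p}{u}}+\frac{\log\Delta}{u}\right).$$
*The timing and congestion guarantees also hold if only a fractional solution exists.*

For fixed $H\ge2$, a cost ratio below $(H+2)/4$ is NP-hard to achieve under the Unique Games Conjecture, even without capacities. This is [8, Theorem 2], with each job viewed as a net of one stage.

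## 7. LOWER BOUNDS

All costs in this section are zero, and logarithms are to base 2. A *switch* is a stage with two layers. Its thin layer has delay 1 and uses nothing. Its thick layer has delay 0 and uses one unit of one resource.

### 7.1 The Gadget

For even $N\ge2$ and $k\ge1$, the gadget $G(N,k)$ has $N$ nets. Each starts with a root stage of depth 0, which has one layer, no delay and no usage. The rest is built from *positions*. A position is a tuple $(v_1,\dots,v_N)$ with one stage from each net, all of depth below $k$. The first position is the tuple of roots.

To expand a position, create a new resource of capacity $u$. Give each $v_j$ a new child $v_j'$, which is a switch on that resource. For each set $J$ of $N/2$ nets, form a tuple by replacing $v_j$ with $v'_j$ for $j\in J$. This is a *move* that *advances* the nets in $J$. If all depths in the new tuple are below $k$, it is a position and is expanded in turn. Finally, attach a sink to every switch. The sinks of switches of depth $k$ are *critical*.

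Both (A1) and (A2) hold. A move raises the sum of depths by $N/2$, so a position is reached in at most $2k-2$ moves. There are thus at most $2^{2Nk}$ positions, and only one if $k=1$. Each net has one sink per position.

Call a node *bare* if no switch on the path to it from its root, including the node itself, is thick. Suppose that every load is at most $N/2$. At a position whose stages are all bare, at least $N/2$ of the new children are thin. Advancing $N/2$ of those nets gives another tuple of bare stages. Starting from the roots, this must end at a bare switch of depth $k$. The gadget therefore has the following property.

**Lemma 5:** *If all loads in $G(N,k)$ are at most $N/2$, then some critical sink is bare.*

### 7.2 The Rounding Gap

Given $H,p,u$, put
$$k=\max\Big\{1,\Big\lfloor\sqrt{\log p/(2Hu)}\Big\rfloor\Big\},\qquad N=2\lfloor Hku/2\rfloor .$$
If $Hku=1$, the desired bound is a constant, and a single switch that must be thick suffices. Otherwise $N\ge2Hku/3$, and each net of $G(N,k)$ has at most $p$ sinks.

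Take $H$ copies of the gadget. Add a zero-delay arc from each critical sink of one copy to every root of the next. Give all sinks the deadline $Hk-1$. A path is late exactly when it contains $Hk$ thin switches.

For a copy $i$ and a depth $j\in\{1,\dots,k\}$, make exactly the switches of depth $j$ in copy $i$ thick. Each of these $Hk$ assignments meets timing. Their uniform mixture puts load $N/(Hk)\le u$ on every resource.

In contrast, if an assignment has all loads at most $N/2$, Lemma 5 gives a bare critical sink in each copy. The paths to these sinks join into a late path. Meeting timing therefore needs congestion above $N/(2u)\ge Hk/3$, which proves the following.

**Theorem 2:** *For all $H,u\ge1$ and $p\ge2$, there is an instance with (A1), (A2), two layers and $\Delta=1$ that has a fractional solution, and in which every assignment that meets timing has congestion $\Omega(H+\sqrt{H\log p/u})$.*

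### 7.3 Hardness Of Approximation

#### 7.3.1 Nearly Feasible Assignments

Fix integers $c\ge2$ and $u\ge1$, and take $G(N,k)$ with $N=2cu$ and $k=22c$. By Lemma 5, congestion $c$ always leaves some critical sink bare. We show that congestion 1 nevertheless suffices to make each particular critical sink unlikely to be bare.

Split the nets into $u$ groups of $2c$. Each group is treated separately and receives at most one thick switch per resource. Put $\alpha_j=3/(k+2-j)$ for $0\le j<k$, so that $\alpha_{k-1}=1$.

Process the positions in the order of their creation. At a position, let $\Phi$ be the sum of $\alpha_{\mathrm{depth}(v)}$ over the group's bare stages $v$ in the tuple. If $\Phi\le1$, select at most one of these stages, each $v$ with probability $\alpha_{\mathrm{depth}(v)}$, and make its new child thick. If $\Phi>1$, select none. All other new children of the group are thin.

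Fix a critical sink and its group. Consider the sequence of positions leading to the position that created its switch. Since $\alpha_{k-1}=1$, the sink can be bare only if $\Phi>1$ at the last of them. Follow $\Phi$ along this fixed sequence, and stop when it first exceeds 1. Initially $\Phi=6c/(k+2)<1/2$.

Before stopping, consider a net that advances from a bare stage of depth $j\le k-2$. Its term becomes 0 with probability $\alpha_j$ and $\alpha_{j+1}$ otherwise. As $(1-\alpha_j)\alpha_{j+1}\le\alpha_j$, the stopped process is a supermartingale. The selections in one move are mutually exclusive, so their covariances are nonpositive. The conditional variance of a move is thus at most the sum of $\alpha_j\alpha_{j+1}^2$ over the advancing bare stages.

A given net advances from depth $j$ at most once in the sequence. The probability that it is still bare at that move, with the process not stopped, is at most
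$$\prod_{i<j}(1-\alpha_i)=\frac{(k+2-j)(k+1-j)(k-j)}{(k+2)(k+1)k}.$$
The product of this quantity and $\alpha_j\alpha_{j+1}^2$ is at most $27/k^3$. Summing over $2c$ nets and at most $k$ depths, the martingale part of the stopped process has variance at most $54c/k^2$.

For $\Phi$ to exceed 1, this martingale part must exceed $1/2$. By Kolmogorov's inequality, that has probability at most $216c/k^2<1/(2c)$. All probabilities in the construction are rational, so the distribution can be written as a uniform one on a list with repetitions.

**Lemma 6:** *For some $\kappa\ge2c$, there are assignments $\sigma_1,\dots,\sigma_\kappa$ of $G(2cu,22c)$, each of congestion at most 1, such that every critical sink is bare in at most $\kappa/(2c)$ of them.*

#### 7.3.2 The Reduction

Guruswami and Lee [20] prove that for all fixed integers $Q,\kappa,R\ge2$, it is NP-hard to distinguish the following cases for a $Q\kappa$-uniform hypergraph.

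- **Yes:** the vertices have a $\kappa$-coloring in which every color occurs at least $Q-1$ times in every hyperedge.
- **No:** every $R$-coloring has a monochromatic hyperedge.

Take $\kappa$ from Lemma 6, put $Q=\kappa u$, and let $R$ be the number of critical sinks of the gadget. All three are constants.

Give each vertex its own copy of the gadget. For each hyperedge $e$ and each critical sink $z$ of the gadget, create a resource $(e,z)$ of capacity $Q\kappa/c\ge u$. For each vertex of $e$, add a net consisting of one switch on $(e,z)$ and one sink. Feed this net by a zero-delay arc from $z$ in that vertex's copy. Give all sinks the deadline $k$.

The instance has polynomial size, satisfies (A1) and (A2), and has $H=2$, $\Delta=1$ and $p\le2^{88c^2u}$. An assignment meets timing exactly when every added switch fed by a bare sink is thick.

In the Yes case, use $\sigma_i$ in the copy of each vertex of color $i$, and make an added switch thick only when necessary. A color occurs at most $Q+\kappa-1\le2Q$ times in a hyperedge. The load on $(e,z)$ is therefore at most $2Q\cdot\kappa/(2c)$, which is its capacity. The assignment is legal.

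In the No case, suppose that an assignment meets timing with congestion below $c$. By Lemma 5, each copy has a bare critical sink. Color each vertex by one such sink. Some hyperedge $e$ is monochromatic, say with color $z$. All $Q\kappa$ switches on $(e,z)$ are then thick, which gives congestion $c$ and a contradiction.

One can also attach each added switch as a child of the switch of $z$, instead of making it a separate net. Assumption (A2) still holds, and the argument is unchanged. Now $H=1$, while $p$ is unbounded. The two versions give the last theorem.

**Theorem 3:** *Fix integers $c\ge2$ and $u\ge1$. Among instances with (A1), (A2), two layers, $\Delta=1$, $H=2$ and $p\le2^{88c^2u}$, it is NP-hard to distinguish those with a legal assignment from those in which meeting timing requires congestion at least $c$. Here a sink may feed arbitrarily many nets. The same holds for $H=1$ with $p$ unrestricted.*

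Thus, in the model of Section 2 with any fixed $H\ge2$ and fixed $\Delta$, the best congestion guarantee attainable in randomized polynomial time is $\Theta(1+\sqrt{\log p/u})$, unless NP $\subseteq$ BPP.

### 7.4 The Role Of The Assumptions

Both examples below have $H=u=\Delta=1$ and $p=c^c$. Both have a fractional solution and need congestion $c=\Omega(\log p/\log\log p)$.

*Without (A1).* Take $c$ nets and a unit resource for every tuple $t\in\{1,\dots,c\}^c$. For each $t$, the root of net $j$ has a child switch on resource $t$, followed by a sink with deadline 1. The root has $c$ layers. Layer $i$ has delay 1 to the children with $t_j=i$ and delay 0 to the others, so it forces exactly the former to be thick. Uniformly random root layers give expected load 1. Any fixed root layers $i_1,\dots,i_c$ put load $c$ on resource $(i_1,\dots,i_c)$.

*Without (A2).* Take one net in which the switches form levels $1,\dots,c$ of a complete $c$-ary tree below a zero-delay root. Siblings share a unit resource, and each deepest switch has a sink with deadline $c-1$. Making one uniformly random level thick gives expected load 1. If all loads are below $c$, every set of siblings contains a thin switch, and some path is late.

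## 8. CONCLUSION

When layers are ordered by speed and each net crosses a resource at most once, a circuit with a legal assignment can be closed in expected polynomial time, with congestion independent of chip size and net length. For stages of bounded span, the bound $O(H+\sqrt{H\log p/u})$ matches the rounding gap. For fixed $H\ge2$, with sinks allowed to feed many nets, it also matches the NP-hardness threshold up to a constant factor.

Two questions remain for separate nets. The first is whether congestion $o(\sqrt{\log p})$ is attainable when $u=\Delta=1$. By Theorem 2, this would require more than rounding an arbitrary fractional solution. The second is whether the constant cost ratio can be lowered to the $1+\epsilon$ of [1] while the congestion stays $O_\epsilon(\sqrt{\log p})$.
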